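# A Brake Is Enough: Conformal Gradients Are Optimal Equilibrium Samplers up to a Factor $O(D^2)$, and Plain Gradients Can Be Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium sampler follows one time-independent field from Gaussian noise until it comes to rest at the data. The field may be unrestricted, an energy gradient $\nabla E$, or a conformal gradient $m\nabla E$ with a positive scalar gain $m$. We compare the best samplers in these three classes. A sampler's cost is one plus its Lipschitz constant times its expected settling time, and its output must be within $\varepsilon$ of the data in the $\infty$-Wasserstein distance. Consider any compactly supported distribution on $\mathbb R^D$, $D\ge2$, whose support meets the ball of radius $\sqrt D$, and any $\varepsilon\le\sqrt D$. We show that one transport distance $Q_\varepsilon$ governs the cost: every field costs at least $(1+Q_\varepsilon)/3$, and some smooth conformal gradient costs $O(D^2(1+Q_\varepsilon))$. The gain cannot be dropped. In each fixed dimension, there is an explicit distribution on which plain gradients cost $\Omega(1/\varepsilon)$ and conformal gradients cost $O(\log(1/\varepsilon))$. The separation remains exponential for stable discrete gradient descent on fields that have zeros near all the data. These results concern what each class can represent, not what a particular training loss finds.

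## I. Introduction

An explicit energy lets a generative model score its inputs and be combined with other models. Equilibrium matching (EqM) [1] pursues these benefits by learning one time-independent field and sampling by descending it until the sample stops. Its strongest version is implicit: the network outputs the field, and no energy is available. Requiring the field to be a gradient $\nabla E$ gives worse samples.

Querol, Hayashi and Nagahara [2] recover much of the loss with conformal EqM, whose field is $m\nabla E$. They observe that the learned gain $m$ slows the sampler near the data, while the plain gradient model overshoots. Their analysis asks how much of the rotation in the EqM regression target each class can express. A gain expresses only part of it, and they suggest richer factorizations.

However, many fields generate the same distribution. Failing to reproduce one of them does not make a class worse at generation. The underlying question is whether an explicit energy has an unavoidable price, and whether one scalar removes it.

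We answer this question for the cost of reaching equilibrium. Let $N^{\rm imp}_\varepsilon$, $N^{\rm conf}_\varepsilon$ and $N^{\rm grad}_\varepsilon$ be the least costs of the three classes at resolution $\varepsilon$ (Sec. III). For every normalized, compactly supported distribution in dimension $D\ge2$ and every $\varepsilon\le\sqrt D$, we prove
$$
\tfrac13(1+Q_\varepsilon)\le N^{\rm imp}_\varepsilon\le N^{\rm conf}_\varepsilon\le CD^2(1+Q_\varepsilon),
$$
where $C$ is an absolute constant and $Q_\varepsilon$ is a transport distance from the noise to the data. No density, manifold structure or smoothness is assumed.

Our contributions are:

1. We determine the optimal cost for each such distribution up to a factor $O(D^2)$, and show that a conformal gradient attains it within that factor (Sec. V). Matrix-valued metrics and unrestricted rotation cannot save more.
2. We identify an obstruction to plain gradients that does not involve curl. When the support is connected by paths of bounded length, a sample that passes near the data has spent almost all its energy (Sec. IV).
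3. We prove an exponential separation between sampling with and without a gain, for the flow and for discrete gradient descent (Sec. VI).

## II. Related Work

### A. Time-Independent Transport

Poisson flow models [3] generate along electric field lines, and De Nitti and Fernández-Real [4] construct autonomous fields that transport one density to another. The closest construction to ours is that of Lee et al. [5]. They show that the current minimizing a weighted quadratic cost carries noise to a singular target, provided it points uniformly toward the target nearby. Lin et al. [6] prove infinite-time transport to manifolds of codimension at least two under regularity conditions. Zhou, Zhang and Wright [7] use a source–sink balance to prove coverage for ascent on a fixed landscape.

We borrow the weighted Poisson equation and the occupation-density argument from this line of work. What is new is a choice of weight and gain that gives a global Lipschitz bound for arbitrary compact supports and matches a lower bound valid for all fields.

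### B. Explicit Energies and Conservativity

For noise-conditional models, Salimans and Ho [8] found energy parameterizations competitive, and Horvat and Pfister [9] showed that non-conservative fields can sample exactly. Sahraee-Ardakan et al. [10] interpret noise-blind fields, up to corrections, as a singular energy tamed by a conformal factor. The parameterization $m\nabla E$ for EqM and its reading as a brake are due to [2]. We know of no earlier result comparing the best achievable sampling costs of the three classes.

### C. Transport Densities and Quasihyperbolic Geometry

The optimal current in Beckmann's problem [11] is a transport density times a gradient [12], [13]. This suggests that rotation should be unnecessary, but that current is too irregular to define a Lipschitz sampler. Moving mass along the field lines of a current goes back to Moser's method [14]. Our metric is a truncated form of the quasihyperbolic metric of Gehring and Palka [15].

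## III. Preliminaries

### A. Equilibrium Samplers

Let $p_0$ be the standard Gaussian on $\mathbb R^D$, and let $\mu$ be the data distribution, with support $M$. Throughout we assume:

- **(A1)** $D\ge2$, and $M$ is compact and contains a point of norm at most $\sqrt D$.
- **(A2)** The resolution satisfies $0<\varepsilon\le\sqrt D$.

For $D\ge2$, every distribution on $[-1,1]^D$ satisfies (A1).

Let $F$ be a field with global Lipschitz constant $L$, and let $\dot z_t=-F(z_t)$ with $z_0\sim p_0$. We call $F$ an **$\varepsilon$-sampler** if $z_t$ converges almost surely and its limit $z_\infty$ can be coupled with $x\sim\mu$ so that $|z_\infty-x|\le\varepsilon$ almost surely. Its settling time and cost are
$$
\tau=\inf\{t\ge0:\ |z_{t'}-z_\infty|\le\varepsilon\text{ for all }t'\ge t\},\qquad \operatorname{cost}(F)=1+L\,\mathbb E\tau .
$$
The cost measures time in units of the standard stable step size $1/L$. Multiplying $F$ by a positive constant does not change it. Discretization is treated in Theorem 3.

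We write $N^{\rm imp}_\varepsilon$ for the infimum of the cost over all $\varepsilon$-samplers. We write $N^{\rm conf}_\varepsilon$ for the infimum over those of the form $m\nabla E$ with $E,m\in C^\infty(\mathbb R^D)$ and $m>0$, and $N^{\rm grad}_\varepsilon$ for the infimum over those of the form $\nabla E$.

### B. A Speed Limit

A Lipschitz field that stops at the data must be slow near the data. Define
$$
v_\varepsilon(z)=\varepsilon+\operatorname{dist}(z,M),\qquad
d_\varepsilon(z,x)=\inf_{\gamma}\int_\gamma\frac{|dy|}{v_\varepsilon(y)},\qquad
Q_\varepsilon=\inf\mathbb E\,d_\varepsilon(z,x).
$$
The first infimum is over piecewise $C^1$ paths from $z$ to $x$. The second is over couplings of $z\sim p_0$ and $x\sim\mu$. In this metric, a path crossing a flat sheet of data pays about $2\log(1/\varepsilon)$, while a path moving a distance $b$ inside the support pays $b/\varepsilon$.

## IV. Why a Plain Gradient Falls Short: Spent Energy Cannot Be Recovered

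If $\nabla E$ nearly vanishes on a connected support, then $E$ is nearly constant there. A trajectory that comes close to any part of the data is therefore close to its final energy. Since $dE/dt=-|\dot z_t|^2$, it can afterwards move only slowly, even through empty space.

We say that $M$ has intrinsic diameter at most $\Delta$ if any two of its points are joined by a path in $M$ of length at most $\Delta$.

**Theorem 1 (The cost of a plain gradient).** *Assume (A1)–(A2), and let $M$ have intrinsic diameter at most $\Delta$, where $\varepsilon\le\Delta<\infty$.*

*(a) With $\bar\varepsilon=\sqrt{\varepsilon\Delta}$,*
$$
N^{\rm grad}_\varepsilon\ge\frac{(Q_{\bar\varepsilon}-2)_+^2}{6\log(2+4\sqrt D/\bar\varepsilon)} .
$$

*(b) Let $O$ be open with $\partial O\subset M$, let $b\ge4\varepsilon$, and suppose that $\alpha=p_0(O)-\mu\{x:\operatorname{dist}(x,O)<b\}$ is positive. Then*
$$
N^{\rm grad}_\varepsilon\ge\frac{\alpha b^2}{6\varepsilon\Delta}.
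$$

Part (a) says that, up to a logarithm, a plain gradient pays at least the square of the transport distance at the coarser resolution $\bar\varepsilon$. Part (b) applies when some of the noise must cross the data to reach its destination. Both are proved in Appendix B.

## V. One Scalar Gain Is Enough

### A. The Optimal Cost

**Theorem 2 (Optimality of conformal gradients).** *There is an absolute constant $C$ such that, under (A1)–(A2),*
$$
\tfrac13(1+Q_\varepsilon)\le N^{\rm imp}_\varepsilon\le N^{\rm conf}_\varepsilon\le CD^2(1+Q_\varepsilon).
$$
*More precisely, there are smooth $E$ and $m>0$ such that $m\nabla E$ is an $\varepsilon$-sampler with $L\le CD^2$ and $\mathbb E\tau\le C(1+Q_\varepsilon)$. If the points of $M$ are at mutual distance at least $\varepsilon$, its output law is exactly $\mu$.*

In particular, $N^{\rm conf}_\varepsilon\le3CD^2N^{\rm imp}_\varepsilon$.

The theorem can also be applied to the output law of a given implicit sampler, whenever that law satisfies (A1). It then gives a conformal sampler with the same output up to $\varepsilon$, at $O(D^2)$ times the cost. This comparison does not depend on how well, or in which metric, the implicit sampler fits the data.

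### B. Why the Scalar Suffices

The construction assigns the route and the speed to different functions.

First, we spread a nearly optimal family of transport paths into a slowly varying conductivity $a$. The energy solves $-\nabla\cdot(a\nabla E)=p_0-\nu$, where $\nu$ is a discretization of $\mu$. This sends the correct mass to each data point. Replacing a current by the electrical current with the same sources does not increase its dissipation, so removing the rotation loses only a constant factor.

Second, the gain reduces the speed to the limit of Sec. III-B. Outside tiny balls around the discretized data, it is comparable to the squared distance to them, divided by a local measure of the steepness of $E$. It brakes near the data and releases afterwards, which a plain gradient cannot do.

The two parts are linked by the fact that $a/m$ bounds the density of the expected time spent at each point. Appendices C–F give the proof.

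### C. Sampling by Gradient Descent

**Theorem 3 (Discrete steps).** *There are absolute constants $C,c>0$ with the following property. Assume (A1)–(A2), let $\delta\in(0,1)$, and put $t_*=C(1+Q_\varepsilon)/\delta$. The pair $(E,m)$ of Theorem 2 can be chosen so that, whenever*
$$
0<\eta\le\frac{c\,\delta^2}{D^5(1+Q_\varepsilon)},\qquad t_*\le N\eta\le2t_*,
$$
*the $N$th iterate of $z_{k+1}=z_k-\eta\,m(z_k)\nabla E(z_k)$, started from $z_0\sim p_0$, can be coupled with $x\sim\mu$ so that $\mathbb P(|z_N-x|\le2\varepsilon)\ge1-\delta$. These step sizes satisfy $\eta L\le1$.*

Thus $O(D^5(1+Q_\varepsilon)^2/\delta^3)$ steps suffice. The proof is in Appendix G.

## VI. An Exponential Separation

Let $R=\sqrt D/8$. Let $\mu_\Theta$ put half its mass uniformly on the sphere $|x|=R$ and half uniformly on one diameter. In the plane, its support has the shape of the letter $\Theta$.

**Theorem 4 (Separation).** *Let $D\ge2$, $\mu=\mu_\Theta$ and $0<\varepsilon\le R/12$.*

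*(a) $N^{\rm conf}_\varepsilon\le CD^2\log(R/\varepsilon)$, whereas $N^{\rm grad}_\varepsilon\ge R/(600\varepsilon)$.*

*(b) Consider descent with step size $\eta\le1/L$ on an $L$-Lipschitz field that has a zero within $\varepsilon$ of every point of $M$. Require that $z_N$ can be coupled with $x\sim\mu_\Theta$ so that $\mathbb P(|z_N-x|\le2\varepsilon)\ge0.9$. A conformal gradient achieves this with $N\le CD^5\log^2(R/\varepsilon)$. Every plain gradient needs $N\ge R/(192\varepsilon)$.*

The proof is in Appendix H. On this distribution a plain gradient cannot both stop at the data and get there quickly. This is consistent with the overshooting and step-size sensitivity reported in [2], although we make no claim about the geometry of image data.

**Table I.** The three classes in a fixed dimension, under (A1)–(A2).

| Class | Field | Least cost | Least cost on $\mu_\Theta$ |
|---|---|---|---|
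| Implicit | any | $\asymp1+Q_\varepsilon$ | $O(\log(1/\varepsilon))$ |
| Plain gradient | $\nabla E$ | lower bounds in Theorem 1 | $\Omega(1/\varepsilon)$ |
| Conformal gradient | $m\nabla E$ | $\asymp1+Q_\varepsilon$ | $O(\log(1/\varepsilon))$ |

## VII. Conclusion

For normalized, compactly supported data, one transport distance determines the cost of equilibrium sampling up to a factor $O(D^2)$. An energy with a scalar gain attains this cost, while an energy alone can be exponentially slower.

We do not know whether the factor $D^2$, or the quadratic dependence on $Q_\varepsilon$ in Theorem 3, is necessary. Our construction also starts from a transport plan. Finding a practical objective that learns such a pair $(E,m)$, and bounding the size of the network needed, remain open.

## Appendix A. Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm, $\langle f\rangle_S$ for the mean of $f$ over $S$, $B_r$ for $B(0,r)$, and $\omega$ for the area of the unit sphere. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $v=v_\varepsilon$, $A=1+Q_\varepsilon$ and $s=\varepsilon/4$.

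Let $X=\{x_i\}$ be a maximal subset of $M$ with mutual distances at least $\varepsilon$. It is finite, and every point of $M$ is within $\varepsilon$ of it. Let $\nu=\sum_iw_i\delta_{x_i}$ be the image of $\mu$ under a nearest-point map. Then $w_i\ge\mu(B(x_i,\varepsilon/2))>0$. If $M$ is itself $\varepsilon$-separated, then $\nu=\mu$.

Put $\Omega=\mathbb R^D\setminus X$, $r_i(z)=|z-x_i|$ and $\ell=\min_ir_i$. The set $\Omega$ is connected. The balls $V_i=B(x_i,2s)$ are disjoint, and $\ell=r_i$ on $V_i$. Both $\ell$ and $v$ are 1-Lipschitz, and
$$
\ell\le v\le\ell+\varepsilon,\qquad v(z)\le|z|+2\sqrt D. \tag{1}
$$

## Appendix B. Lower Bounds

**Lemma 1 (Speed limit).** *Every $\varepsilon$-sampler satisfies $|F|\le Lv$ and $\operatorname{cost}(F)\ge A/3$.*

*Proof.* The limit of a trajectory is a zero of $F$. The closed set of points within $\varepsilon$ of a zero therefore has $\mu$-measure one, so it contains $M$. This gives $|F|\le Lv$.

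Realize $z_0$, $z_\infty$ and $x$ on one probability space. Follow the trajectory to $z_\tau$ and then the segment to $x$, whose length is at most $2\varepsilon$. This shows $d_\varepsilon(z_0,x)\le L\tau+2$. Hence the cost is at least $\max(1,Q_\varepsilon-1)\ge A/3$. ∎

*Proof of Theorem 1.* Let $\nabla E$ be an $\varepsilon$-sampler. Join $z$ to a nearest point of $M$, continue inside $M$ to $x$, and then go straight to $z_\infty$. Use Lemma 1 on the first two pieces and $\nabla E(z_\infty)=0$ on the last. This gives
$$
E(z)-E(z_\infty)\le L\big(\tfrac12v(z)^2+\varepsilon\Delta\big). \tag{2}
$$

(a) Put $\bar v=v_{\bar\varepsilon}\ge v$ and $\mathcal E_t=\bar\varepsilon^2+(E(z_t)-E(z_\infty))/L$. By (2), $\bar\varepsilon^2\le\mathcal E_t\le3\bar v(z_t)^2$. Also $\dot{\mathcal E}_t=-|\dot z_t|^2/L$. Therefore
$$
\int_0^\tau\frac{|\dot z_t|^2}{\bar v(z_t)^2}\,dt\le3L\log\frac{\mathcal E_0}{\mathcal E_\tau}\le6L\log\frac{2\bar v(z_0)}{\bar\varepsilon}.
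$$
We have $\mathbb E\bar v(z_0)\le\bar\varepsilon+2\sqrt D$. The path used in Lemma 1, the Cauchy–Schwarz inequality and Jensen's inequality give
$$
Q_{\bar\varepsilon}-2\le\mathbb E\int_0^\tau\frac{|\dot z_t|}{\bar v(z_t)}\,dt\le\Big(6L\,\mathbb E\tau\,\log(2+4\sqrt D/\bar\varepsilon)\Big)^{1/2}.
$$

(b) With probability at least $\alpha$, we have $z_0\in O$ and $\operatorname{dist}(x,O)\ge b$. Then $\operatorname{dist}(z_\tau,O)\ge b/2$, so the trajectory meets $\partial O\subset M$ at some time $t_0<\tau$. By (2),
$$
\frac{b^2}4\le\tau\int_{t_0}^\tau|\dot z_t|^2dt\le\tau\big(E(z_{t_0})-E(z_\infty)\big)\le\tfrac32L\tau\varepsilon\Delta .
$$
Taking expectations proves the claim. ∎

## Appendix C. Slowly Varying Weights

For $\lambda=v$ on $\mathbb R^D$, or $\lambda=\ell$ on $\Omega$, call a positive function $h$ **$(K,\lambda)$-moderate** if $\log h$ is locally Lipschitz and $|\nabla\log h|\le K/\lambda$ almost everywhere. Sums and nonzero mixtures with finite integral preserve this property. The constants add under products and quotients. By (1), $(K,v)$-moderate implies $(K,\ell)$-moderate.

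**Lemma 2 (Two weights).**

*(i) The kernel $\Gamma_{y,r}(z)=|B_r|^{-1}\min\{1,(r/|z-y|)^{2D}\}$ has integral $2$. If $r=\theta\lambda(y)$, it is $(2D(1+1/\theta),\lambda)$-moderate.*

*(ii) There is a $(12D,v)$-moderate function $P\ge(1+|z|^2/D)\,p_0$ with $\int P\le5$.*

*Proof.* (i) The integral follows from polar coordinates. The logarithmic gradient vanishes for $|z-y|<r$. For $|z-y|>r$ its norm is $2D/|z-y|$, and $\lambda(z)\le(1+1/\theta)|z-y|$.

(ii) Let $\tilde p=p_0$ for $|z|\le2\sqrt D$, and extend it continuously by a multiple of $|z|^{-4D}$. Its radial logarithmic derivative is $-\min(|z|,4D/|z|)$, so $\tilde p\ge p_0$. By (1), $\tilde p$ is $(8D,v)$-moderate and $1+|z|^2/D$ is $(4,v)$-moderate. Let $P$ be their product.

The integral of $P$ over $B_{2\sqrt D}$ is at most $2$. On the boundary of this ball, $\tilde p\le|B_{2\sqrt D}|^{-1}$. The integral outside is therefore at most $5D\int_1^\infty t^{1-3D}dt\le5/2$. ∎

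**Lemma 3 (Smoothing).** *If $h$ is $(K,\ell)$-moderate with $K\ge1$, there is a smooth positive $\tilde h$ on $\Omega$ with*
$$
|\log\tilde h-\log h|\le1,\qquad|\nabla\log\tilde h|\le CK/\ell,\qquad\|\nabla^2\log\tilde h\|\le CDK^2/\ell^2 .
$$

*Proof.* Mollifying the uniform density on $B_{1/2}$ gives a smooth probability density $\zeta$ supported in $B_1$ with $\int|\nabla\zeta|\le2D$. Write $\zeta_r$ for its rescaling to $B_r$. Convolution with $\zeta_r$ turns a local Lipschitz bound $\Lambda$ into a Hessian bound $2D\Lambda/r$.

For $j\in\mathbb Z$, put $\ell_j=\ell*\zeta_{2^j/100}$. Fix a smooth $\beta\ge0$ supported in $[1/2,4]$ and equal to $1$ on $[0.9,2.1]$. Define the partition of unity
$$
\pi_j=\frac{\beta(2^{-j}\ell_j)}{\sum_k\beta(2^{-k}\ell_k)} .
$$
The denominator is at least $1$ on $\Omega$. On the support of $\pi_j$ we have $0.49\le2^{-j}\ell\le4.01$, so at most four terms are active at any point. Consequently $|\nabla\pi_j|\le C/\ell$ and $\|\nabla^2\pi_j\|\le CD/\ell^2$.

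Near this support, put $f_j=(\log h)*\zeta_{2^j/(100K)}$. Then $|f_j-\log h|\le1$, $|\nabla f_j|\le CK/\ell$ and $\|\nabla^2f_j\|\le CDK^2/\ell^2$. Set $\log\tilde h=\sum_j\pi_jf_j$. The bounds follow from the product rule, because the derivatives of the $\pi_j$ sum to zero. ∎

The next estimate keeps the dependence on the dimension polynomial.

**Lemma 4 (Interior estimate).** *Let $f$ be smooth on $B_{1/2}$, put $W=1+|\nabla f|^2$, and suppose that*
$$
|\nabla\Delta f|\le C_1\big(D\|\nabla^2f\|+D^3\sqrt W\big).
$$
*There are $c_2\in(0,1/2]$ and $C_2$, depending only on $C_1$, such that for $\theta=c_2/D$,*
$$
W(0)+D^{-4}\|\nabla^2f(0)\|^2\le C_2\langle W\rangle_{B_\theta}.
$$

*Proof.* We have $\frac12\Delta W\ge\|\nabla^2f\|^2+\nabla f\cdot\nabla\Delta f$. Young's inequality gives $\Delta W\ge-\Lambda W$ with $\Lambda=(C_1^2+2C_1)D^3$.

Let $I(r)=\langle W\rangle_{B_r}$, with $I(0)=W(0)$, and let $I^*=\max_{[0,\theta]}I$. For $0<r\le\theta$, integration by parts gives
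$$
I'(r)=\frac1{2r}\big\langle(r^2-|y|^2)\Delta W\big\rangle_{B_r}\ge-\frac\Lambda r\int_0^rt\,(t/r)^DI(t)\,dt\ge-\frac{\Lambda r}{D+2}I^* .
$$
Choose $c_2$ so that $\Lambda\theta^2\le D$ and $C_1D\theta\le1/2$. Integrating from a maximizer of $I$ up to $\theta$ yields $W(0)\le I^*\le2I(\theta)$.

For the Hessian, Green's representation formula on a ball gives, for smooth $g$,
$$
|\nabla g(y)|\le\frac Dt\langle|g|\rangle_{\partial B(y,t)}+\frac1\omega\int_{B(y,t)}\frac{|\Delta g(y')|}{|y'-y|^{D-1}}\,dy' .
$$
Average over $t\in(0,r)$ with density proportional to $t^D$, and apply the result to each directional derivative of $f$. We obtain
$$
\|\nabla^2f\|\le\frac{D+1}r\,\beta_r*\sqrt W+C_1r\,\kappa_r*\big(D\|\nabla^2f\|+D^3\sqrt W\big). \tag{3}
$$
Here $\beta_r$ is the uniform density on $B_r$, and $\kappa_r$ is the probability density on $B_r$ proportional to $|y|^{1-D}$.

Put $H(t)=\langle\|\nabla^2f\|\rangle_{B_t}$ and $H^*=\sup_{0<t<\theta}(\theta-t)H(t)<\infty$. Average (3) over $B_t$ with $r=(\theta-t)/2$. The densities $\beta_t*\beta_r$ and $\beta_t*\kappa_r$ are radial and nonincreasing, so they are mixtures of the $\beta_{t'}$ with $t'\le t+r$. For such $t'$ we have $H(t')\le H^*/r$. Hence
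$$
H(t)\le\Big(\frac{D+1}r+C_1D^3r\Big)\sqrt{I^*}+C_1DH^* .
$$
Multiply by $2r\le\theta$, take the supremum, and absorb the last term. This gives $H^*\le8D\sqrt{I^*}$. Finally, $\|\nabla^2f(0)\|\le H^*/\theta$. ∎

## Appendix D. From a Transport Plan to an Energy

**Lemma 5 (Spreading the paths).** *There is a $(CD,v)$-moderate function $h\ge P$ such that $\int hv/\ell\le CA$, such that $h\ge w_ir_i^{-D}/(2\omega)$ for $s\le r_i\le2s$, and such that every $\phi\in C_c^\infty(\mathbb R^D)$ satisfies*
$$
\Big|\int\phi\,p_0-\sum_iw_i\langle\phi\rangle_{B(x_i,s)}\Big|\le C\int|\nabla\phi|\,v\,h. \tag{4}
$$

*Proof.* Moving a data point to its nearest point of $X$ costs at most $1$ in the metric $d_\varepsilon$. There is therefore a random path $\gamma$ from a $p_0$-distributed point to a $\nu$-distributed point for which the measure
$$
\sigma(S)=\mathbb E\int_\gamma\mathbf 1_S(y)\frac{|dy|}{v(y)}
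$$
has mass at most $3A$. Polygonal paths with rational interior vertices suffice, so the choice can be made measurably.

Let $\xi$ be uniform on $B_{1/4}$, and put $\Phi_\xi(y)=y+v(y)\xi$. This map is a bi-Lipschitz homeomorphism. It changes distances and the value of $v$ by factors in $[3/4,5/4]$. Its Jacobian determinant $1+\xi\cdot\nabla v$ lies in the same interval. Define
$$
h_1=\int_0^1\mathbb E\,[P\circ\Phi_{t\xi}^{-1}]\,dt,\qquad
h_2=\int\Gamma_{y,v(y)/4}\,d\sigma(y),\qquad
h_3=\sum_i\frac{w_i}\omega\min\{s^{-D},\,s\,r_i^{-D-1}\},
$$
and let $h=P+h_1+h_2+h_3$.

Every term is $(CD,v)$-moderate. For the first three this follows from Lemma 2. For $h_3$, use $v\le5r_i$ when $r_i\ge s$. The four integrals are at most $5$, $25/4$, $6A$ and $3/2$, so $\int h\le CA$. The term $h_3$ gives the stated lower bound.

To prove (4), put $\bar\phi(y)=\mathbb E\phi(\Phi_\xi(y))$. Since $v(x_i)=\varepsilon$, we have $\bar\phi(x_i)=\langle\phi\rangle_{B(x_i,s)}$. Integrating along $t\mapsto\Phi_{t\xi}(y)$ and changing variables gives
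$$
\Big|\int(\phi-\bar\phi)\,p_0\Big|\le C\int|\nabla\phi|\,v\,h_1 .
$$
Integrating along $\Phi_\xi\circ\gamma$ gives
$$
\Big|\int\bar\phi\,p_0-\int\bar\phi\,d\nu\Big|\le\frac54\int v(y)\langle|\nabla\phi|\rangle_{B(y,v(y)/4)}\,d\sigma(y)\le C\int|\nabla\phi|\,v\,h_2 .
$$
Adding these bounds proves (4).

It remains to insert the factor $v/\ell$ into the integral of $h$. Let $K=CD\ge D$ be a moderation constant of $h$. Put $r_0=(D-1)\varepsilon/(2K)$, so that $c\varepsilon\le r_0\le2s$. Where $\ell\ge r_0/2$, (1) gives $v/\ell\le C$.

Along a ray from $x_i$, put $g(r)=r^{D-1}h$. For $r\le r_0$ we have $\partial_r\log h\ge-K/\varepsilon\ge-(D-1)/(2r)$, so $g(r)/\sqrt r$ is nondecreasing. Thus
$$
\int_0^{r_0/2}\frac{g(r)}r\,dr\le2g(r_0/2)\le\frac4{r_0}\int_{r_0/2}^{r_0}g(r)\,dr .
$$
Since $v\le2\varepsilon$ on these rays, integrating over directions and summing over $i$ gives $\int hv/\ell\le C\int h$. ∎

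We now define the conductivity. Let $a_1$ be the smoothing of $\ell vh$ given by Lemma 3, and set
$$
a_0=\sum_i\frac{w_i}\omega\,r_i^{2-D}\big(1-\chi(r_i/s)\big),\qquad a=a_0+a_1 .
$$
On the annuli where the cutoff varies, Lemma 5 gives $a_1\ge c\,w_ir_i^{2-D}/\omega$. The derivatives of $a_0$ are therefore controlled by $a$ everywhere, and
$$
|\nabla\log a|\le\frac{CD}\ell,\qquad\|\nabla^2\log a\|\le\frac{CD^3}{\ell^2},\qquad a\ge c\,\ell^2P. \tag{5}
$$
Also, $\int_{\{\ell>s/2\}}a_0/\ell^2\le\log4$. With Lemma 5 this gives
$$
\int\frac{a_1}{\ell^2}+\int_{\{\ell>s/2\}}\frac a{\ell^2}\le CA. \tag{6}
$$

The singular part of the energy is
$$
\psi=\log(\ell/s)+\frac{1-(\ell/s)^D}D\quad\text{for }\ell<s,\qquad\psi=0\quad\text{for }\ell\ge s .
$$
For $\ell<s$, its radial derivative is $(1-(\ell/s)^D)/\ell$. Thus $\psi\le0$, and $\nabla\psi$ is locally Lipschitz on $\Omega$, with $|\nabla\psi|\le1/\ell$ and $\|\nabla^2\psi\|\le CD/\ell^2$.

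Let $\mathcal T$ be the space of functions in $C_c^\infty(\mathbb R^D)$ that are constant near each $x_i$.

**Proposition 1 (The energy).** *There is a function $E=\psi+u$, smooth on $\Omega$, with $\int a|\nabla u|^2\le CA$ and*
$$
\int a\,\nabla E\cdot\nabla\phi=\int\phi\,p_0-\sum_iw_i\phi(x_i)\qquad\text{for all }\phi\in\mathcal T. \tag{7}
$$

*Proof.* Polar coordinates and integration by parts give
$$
\int a_0\nabla\psi\cdot\nabla\phi=\sum_iw_i\big(\langle\phi\rangle_{B(x_i,s)}-\phi(x_i)\big).
$$
Consider the functional $\mathcal L(\phi)=\int\phi\,p_0-\sum_iw_i\phi(x_i)-\int a\nabla\psi\cdot\nabla\phi$ on $\mathcal T$. The last identity, (4) and (6) yield
$$
|\mathcal L(\phi)|\le C\int|\nabla\phi|\frac{a_1}\ell\le C\sqrt A\,\Big(\int a|\nabla\phi|^2\Big)^{1/2}.
$$
By the Riesz theorem, $\mathcal L$ is represented by an element of norm at most $C\sqrt A$ in the closure of $\{\nabla\phi:\phi\in\mathcal T\}$ in $L^2(a)$. Since $\Omega$ is connected, local Poincaré inequalities show that this element is $\nabla u$ for some $u\in H^1_{\rm loc}(\Omega)$. This proves (7).

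In particular, $-\nabla\cdot(a\nabla E)=p_0$ on $\Omega$, so $E$ is smooth there by elliptic regularity. ∎

## Appendix E. The Gain

**Proposition 2 (The gain).** *There are a smooth $m>0$ on $\Omega$, a Borel set $G\subset\Omega$ and an absolute constant $c_0>0$ such that $F=m\nabla E$ and $\rho=a/m$ satisfy:*

*(i) $|F|\le C\ell$, $\|\nabla F\|\le CD^2$ and $\|\nabla^2\log\rho\|\le CD^5/\ell^2$;*

*(ii) $F\cdot\nabla\psi\ge c_0$ on $G$, and $|F\cdot\nabla\psi|\le C$ on $\Omega$;*

*(iii) $\int_{\Omega\setminus G}\rho\le CA$.*

*Proof.* We have $\Delta E=-\nabla\log a\cdot\nabla E-p_0/a$. By (1), (5) and Lemma 2(ii),
$$
|\nabla(p_0/a)|\le\frac{C(\ell|z|+D)}{\ell^3(1+|z|^2/D)}\le\frac{CD}{\ell^3}.
$$
Together with (5), this shows that for every $z\in\Omega$ the function $f(y)=E(z+\ell(z)y)$ satisfies the hypothesis of Lemma 4 with an absolute constant $C_1$. Take $\theta$ from that lemma. Since $|\nabla\psi|\le1/\ell$, at each $z\in\Omega$ we have
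$$
\ell^2|\nabla E|^2+D^{-4}\ell^4\|\nabla^2E\|^2\le C\Big(1+\big\langle\ell^2|\nabla u|^2\big\rangle_{B(z,\theta\ell(z))}\Big). \tag{8}
$$

Define
$$
U(z)=\frac{\ell(z)^2}{a(z)}\int\Gamma_{y,\theta\ell(y)}(z)\,a(y)|\nabla u(y)|^2\,dy .
$$
By Lemma 2(i), (5) and Proposition 1, the function $1+U$ is $(CD^2,\ell)$-moderate and $\int aU/\ell^2\le CA$.

For $y\in B(z,\theta\ell(z))$, (5) gives $a(y)\ge c\,a(z)$. Moreover,
$$
\Gamma_{y,\theta\ell(y)}(z)\ge\frac{(1-\theta)^{2D}(1+\theta)^{-D}}{|B_{\theta\ell(z)}|}\ge\frac c{|B_{\theta\ell(z)}|}.
$$
The right side of (8) is therefore at most $C(1+U(z))$.

Let $m$ be the smoothing of $\ell^2/\sqrt{1+U}$ given by Lemma 3. Then $|\nabla\log m|\le CD^2/\ell$ and $\|\nabla^2\log m\|\le CD^5/\ell^2$. Now (5), (8) and the product rule give (i). The second bound in (ii) follows from $|F|\le C\ell$.

Put
$$
G=\{\ell\le s/2,\ \ U\le1,\ \ \ell|\nabla u|\le1/4\}.
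$$
On $G$, the radial derivatives of $\psi$ and $E$ are at least $3/(4\ell)$ and $1/(2\ell)$ respectively, and $m\ge c\ell^2$. This proves (ii).

For (iii), where $U>1$ we have $\rho\le CaU/\ell^2$, whose integral is at most $CA$. Where $U\le1$ we have $\rho\le Ca/\ell^2$. The integral of this bound over $\{\ell>s/2\}$ is controlled by (6). On $\{\ell|\nabla u|>1/4\}$ we have $a/\ell^2\le16a|\nabla u|^2$, and Proposition 1 applies. ∎

## Appendix F. The Sampler: Proof of Theorem 2

The lower bound is Lemma 1. For the upper bound, extend $F$ by zero on $X$. By Proposition 2(i), it is globally $CD^2$-Lipschitz. Its flow $\varphi_t$, given by $\dot z=-F(z)$, fixes $X$ and acts on $\Omega$ by smooth diffeomorphisms.

*a) Occupation.* Since $-\nabla\cdot(\rho F)=p_0$, Liouville's formula gives
$$
\frac d{dt}\big[\rho(\varphi_tz)\det\nabla\varphi_t(z)\big]=p_0(\varphi_tz)\det\nabla\varphi_t(z).
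$$
At time $-t$, the right side is the density $p_t(z)$ of $z_t$. Integrating over negative times and using $\rho>0$ yields
$$
\int_0^\infty p_t\,dt\le\rho. \tag{9}
$$

*b) Settling time.* Let $T$ be the total time that the trajectory spends outside $G$. By (9) and Proposition 2(iii), $\mathbb ET\le CA$. By Proposition 2(ii) and $\psi\le0$,
$$
\psi(z_t)\le-c_0t+CT .
$$
For $t>CT/c_0$, the trajectory thus stays in one of the disjoint balls $B(x_i,s)$. It converges to the center because $\psi(z_t)\to-\infty$. Hence $\mathbb E\tau\le CA$.

*c) Output law.* For $n\ge1$, let $\phi_i=\chi(-\psi/n)$ on $V_i$, with $\phi_i(x_i)=1$, and let $\phi_i=0$ elsewhere. Then $\phi_i\in\mathcal T$. The function $g_i=-F\cdot\nabla\phi_i$ is supported in $V_i$, is nonnegative on $G$, and satisfies $|g_i|\le C/n$.

By (7), $\int\phi_ip_0+\int\rho g_i=w_i$. Define $w_i'=\int\phi_ip_0+\int\rho\,(g_i)_+$. Proposition 2(iii) gives
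$$
w_i'\ge w_i,\qquad\sum_i(w_i'-w_i)\le CA/n. \tag{10}
$$
Since $\frac d{dt}\phi_i(z_t)=g_i(z_t)$, (9) gives $\mathbb E\phi_i(z_t)\le w_i'$. Let $t\to\infty$ and then $n\to\infty$. We obtain $\mathbb P(z_\infty=x_i)\le w_i$. Both sides sum to one, so $z_\infty$ has law exactly $\nu$.

*d) Removing the singularities.* It remains to make $E$ and $m$ smooth at $X$. Translate so that $x_i=0$, and put $u_r(y)=u(ry)$.

Near the origin $a\ge w_i|z|^{2-D}/\omega$, and $\int a|\nabla u|^2<\infty$. Hence $\nabla u_r\to0$ in $L^2(\{1/2\le|y|\le4\})$ as $r\to0$. By (8), $\|\nabla^2u_r\|\le CD^2$ on $\{1\le|y|\le2\}$ for all small $r$. It follows that $\nabla u_r\to0$ uniformly on this annulus. The annulus is connected, so $u_r-c_r\to0$ uniformly there for suitable constants $c_r$.

Regard $\psi$ as a function of the radius $t$. Let $\tilde\psi$ agree with $\psi$ for $t\ge r$ and satisfy
$$
\tilde\psi'(t)=\chi(2t/r)\psi'(t)+\big(1-\chi(2t/r)\big)t/r^2 .
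$$
On $|z|\le2r$, replace $E$ and $m$ by
$$
\tilde E=\tilde\psi(|z|)+c_r+\chi(|z|/r)(u-c_r),\qquad
\tilde m=\chi(|z|/r)\,m+\big(1-\chi(|z|/r)\big)r^2 .
$$
These functions are smooth, join smoothly to $E$ and $m$, and satisfy $\tilde m>0$. For small $r$,
$$
|\nabla\tilde E|\le C/r,\qquad\|\nabla^2\tilde E\|\le CD^2/r^2,\qquad\tilde m\le Cr^2,\qquad|\nabla\tilde m|\le CD^2r .
$$
The new field is therefore still $CD^2$-Lipschitz.

For small $r<s/4$, both $E$ and $\tilde E$ have positive radial derivative on $0<|z|\le2r$. Under either field, a trajectory that enters this ball stays inside and converges to its center. The modification thus changes neither $z_\infty$ nor $\tau$. Making it at each $x_i$ completes the proof. ∎

## Appendix G. Discrete Steps: Proof of Theorem 3

We prove the claim with failure probability $C\delta$; rescaling $\delta$ then gives the theorem. Put $t=N\eta$. We first use the field $F$ before the modification in Appendix F(d).

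Let $\Psi(z)=z-\eta F(z)$. For a small enough constant $c$ in the theorem, $\eta L\le1/2$ and $\eta|F|\le\ell/2$. Then $\Psi$ is a homeomorphism of $\mathbb R^D$ that fixes $X$ and restricts to a diffeomorphism of $\Omega$.

By Proposition 2(i), $\log\det(I-\eta\nabla F)=-\eta\nabla\cdot F+O(D^5\eta^2)$. Expanding $\log\rho$ in the same way, and using $-\nabla\cdot(\rho F)=p_0$, gives
$$
\log\frac{\rho(\Psi z)\det\nabla\Psi(z)}{\rho(z)}\ge\eta\,\frac{p_0(z)}{\rho(z)}-K\eta^2,\qquad K=CD^5 .
$$
Since $e^y\ge1+y$, this implies $\rho\ge e^{-K\eta^2}\Psi_\#(\rho+\eta p_0)$, where $\Psi_\#$ denotes the pushforward of a density. Once the constant in $t_*$ is fixed, we can choose $c$ so that $K\eta t\le\delta$. Write $p_k$ for the density of $z_k$. Iterating the inequality gives the discrete form of (9):
$$
\eta\sum_{k=0}^{N-1}p_k\le\eta p_0+e^\delta\rho. \tag{11}
$$

Let $T=\eta\,\#\{k<N:z_k\notin G\}$. Then $\mathbb ET\le CA$. The Taylor error of $\psi$ in one step is at most $CD\eta^2\le c_0\eta/2$, so
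$$
\psi(z_N)\le-c_0t/2+CT .
$$
Take $n=A/\delta$ in the definition of $\phi_i$. If the constant in $t_*$ is large enough, Markov's inequality gives $\psi(z_N)\le-2n$ with probability at least $1-\delta$. The numbers $q_i=\mathbb P(\phi_i(z_N)=1)$ therefore satisfy $\sum_iq_i\ge1-\delta$.

The Taylor error of $\phi_i$ in one step is at most $CD\eta^2\mathbf 1_{V_i}(z_k)$. By (11),
$$
q_i\le\mathbb E\phi_i(z_N)\le e^\delta w_i'+C\eta\,\mathbb P(z_0\in V_i)+CD\eta^2\sum_{k<N}\mathbb P(z_k\in V_i).
$$
The $V_i$ are disjoint, so (10) yields $\sum_i(q_i-w_i)_+\le C\delta$. Hence $\sum_i\min(q_i,w_i)\ge1-C\delta$. We can therefore couple $z_N$ with a sample from $\nu$ so that they are within $s$ with probability at least $1-C\delta$. That sample can in turn be coupled within $\varepsilon$ of a sample from $\mu$.

Finally, $|F|\le C\ell$ gives $\ell(z_k)\ge e^{-Ct_*}\ell(z_0)$ for $k\le N$. Choose the radii in Appendix F(d) small enough, independently of $\eta$ and $N$, that the iterates avoid the modified balls with probability at least $1-\delta$. The conclusion then holds for the smooth pair as well. ∎

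## Appendix H. The Separation: Proof of Theorem 4

*a) Upper bounds.* Every point of the closed ball $\bar B_R$ lies in a planar half-disc whose straight edge is the diameter in $M$. On that half-disc, $\operatorname{dist}(\cdot,M)$ is the smaller of the distance to the edge and $R-|z|$. It is concave, and it equals $R/2$ at the midpoint $y$ of the radius perpendicular to the edge.

The segment from any point of the half-disc to $y$ thus has $d_\varepsilon$-length at most
$$
\int_0^1\frac{2R\,dt}{\varepsilon+tR/2}=4\log\Big(1+\frac R{2\varepsilon}\Big).
$$
All these half-discs contain the origin. A point $z$ outside the ball reaches the sphere radially at cost at most $\log(1+|z|/\varepsilon)$. Routing every path through the origin gives $1+Q_\varepsilon\le C\log(R/\varepsilon)$. Theorem 2, and Theorem 3 with $\delta=0.1$, give both upper bounds. The field vanishes on $X$, as (b) requires.

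*b) Lower bound for the flow.* The support has intrinsic diameter at most $5R$, and $\mu_\Theta(|x|\le R/2)=1/4$. The chi-square Chernoff bound gives $p_0(\bar B_R)\le(e/64)^{D/2}<0.05$. Apply Theorem 1(b) with $O=\{|z|>R\}$, $b=R/2$ and $\Delta=5R$. Then $\alpha\ge0.2$, and the bound is at least $R/(600\varepsilon)$.

*c) Lower bound for discrete steps.* The assumption on the zeros gives $|\nabla E|\le Lv$. With probability at least $0.25-0.05-0.1>0$, we have $|z_0|>R$, $|x|\le R/2$ and $|z_N-x|\le2\varepsilon$. Fix such a trajectory.

A step from a point $z$ outside the sphere has length at most $v(z)=|z|-R+\varepsilon$. The first iterate $z_k$ with $|z_k|\le R+\varepsilon$ is therefore within $\varepsilon$ of the sphere. In particular, $|z_k-z_N|\ge R/2-3\varepsilon\ge R/4$. Joining $z_k$ to $z_N$ through $M$ gives
$$
E(z_k)-E(z_N)\le L\big(\tfrac32\varepsilon^2+5R\varepsilon+4\varepsilon^2\big)\le6LR\varepsilon .
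$$
For $\eta\le1/L$, the descent lemma gives $E(z_j)-E(z_{j+1})\ge\frac L2|z_{j+1}-z_j|^2$. Summing over $k\le j<N$ and applying Cauchy–Schwarz gives $R^2/16\le12NR\varepsilon$. Hence $N\ge R/(192\varepsilon)$. ∎
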